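# Comparison of Individual Errors in Linear and Nearest-Neighbor Approximation of Half-Spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lower bounds on linear approximation of Heaviside perceptrons are strengthened from the worst case to all perceptrons simultaneously. Let the inputs have any log-concave density on $\mathbb R^d$, for example the uniform density on a cube. For every $n$-dimensional subspace of $L_2$, there is a list of $O(dn)$ half-spaces such that the distance of each half-space from the list is at most $O(\sqrt d)$ times its distance from the subspace. The constants are absolute. Consequently, up to these two factors, the Kolmogorov widths of every family of half-spaces equal its covering radii. A version with polynomially longer lists and logarithmic losses is proved in $L_p$, $1\le p<2$. The results are applied to sigmoidal networks.**

***Index Terms*—Covering numbers, curse of dimensionality, Kolmogorov width, log-concave measures, perceptron networks.**

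## Summary of Notation

| Symbol | Meaning |
|---|---|
| $\vartheta$ | Heaviside function |
| $H_d$ | Functions $\vartheta(\theta\cdot x-t)$ on $\mathbb R^d$, including the constants $0$ and $1$ |
| $\Vert f-Y\Vert_p$ | Distance of $f$ from the set $Y$ in $L_p(\mu)$ |
| $d_n(K)_p$ | Kolmogorov $n$-width of $K$ in $L_p(\mu)$ |
| $e_n(K)$ | Covering radius of $K$ by $n$ half-spaces in $L_2(\mu)$ |
| $\rho$ | Distance of half-spaces up to complementation |
| $c,C$ | Positive absolute constants, which may change from line to line |
| $c_p,C_p$ | Positive constants depending only on $p$ |

## I. Introduction

A perceptron network adapts its basis functions to the target, whereas a linear method fixes them in advance. Barron [1] quantified the cost of fixing them. Kůrková and Sanguineti [2, Theorem 2] showed that the cost already appears in the approximation of a single perceptron. In $L_2([0,1]^d)$, the Kolmogorov $n$-width of $H_d$ is at least of the order of $d^{-1}n^{-1/d}$.

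The correct exponent is now known. Extending a construction of Makovoz [4], Siegel and Xu [3] obtained the order $n^{-1/(2d)}$, with constants depending on $d$. Wu and Long [5] obtained the corresponding rate on the sphere, with constants polynomial in $d$. These arguments use either plane waves in many directions, each assembled from all translates of a half-space, or invariance under rotations. They do not determine the width of an arbitrary subfamily of $H_d$. Nor do they describe, at all accuracies, the half-spaces that a given subspace approximates well.

In this paper, we answer both questions up to factors polynomial in $d$. The simplest approximation of a half-space is its nearest neighbor in a fixed finite list. We prove that, for every log-concave density and every subspace $V$ of dimension $n$, some list $S$ of at most $Cdn$ half-spaces satisfies

$$\|h-S\|_2\le C\sqrt d\,\|h-V\|_2\qquad\text{for all }h\in H_d$$

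(Theorem 1). Hence every family $K\subset H_d$ satisfies

$$c\,d^{-1/2}e_{Cdn}(K)\le d_n(K)_2\le e_n(K)$$

(Corollary 1). Moreover, under a natural distribution of the weights, the proportion of half-spaces within $\varepsilon$ of $V$ is at most $n(Cd\varepsilon^2)^d$ (Corollary 2). The resulting bound $d_n(H_d)_2\ge c\,d^{-1/2}n^{-1/(2d)}$ improves the order of the estimate in [2] in both variables, and it has the optimal exponent of [3].

We also treat the weaker norms $L_p$, $1\le p<2$ (Theorem 2). There, orthogonality alone is insufficient: Malykhin [11] discusses orthonormal systems of $N$ functions that are well approximated in dimension $o(N)$. For log-concave densities, we obtain a lower bound on $d_n(H_d)_1$ of the order of $d^{-1}n^{-2/d}$, up to logarithmic factors.

Among earlier results on subfamilies, the rate $n^{-1/2}$ is known for certain one-parameter families of jump functions [6]. Closest to our approach are the Fourier-analytic estimates of eigenvalues in terms of separation by Ball [7] and by Narcowich and Ward [8]. Karhadkar, Murray, and Montúfar [9] proved such estimates for units without biases under a rotation-invariant measure. Eigenvalue estimates yield lower bounds on dimension; see, e.g., [10]. These results rely on a symmetry group and on a common separation distance. Here there is no symmetry, the half-spaces may cut off arbitrarily small caps, and all scales of separation occur together.

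Our method is to write half-spaces in homogeneous coordinates. Each Fourier frequency is then a linear functional, and so defines a half-space itself. We show that the difference of two half-spaces has a fraction $c/d$ of its energy at frequencies that define half-spaces close to the first one. Separated half-spaces thus occupy disjoint sets of frequencies. They can be counted by a trace argument, as in [1, Lemma 6] and in Landau's work on sampling [12].

Section II collects definitions and known facts. Section III proves the localization in frequency, and Section IV derives the main theorems from it. Section V applies them to widths and networks, and Section VI states what remains open.

## II. Preliminaries

### A. Measures, Half-Spaces, and Widths

We call a probability measure $\mu$ on $\mathbb R^d$ *admissible* if it has a density $\varphi$ for which

$$W=\varphi^{-1/(d+1)}:\mathbb R^d\to(0,\infty]$$

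is convex. This is one of Borell's classes of convex measures [13]. It contains all log-concave densities, in particular the uniform densities on convex bodies, as well as the multivariate Cauchy density.

We identify half-spaces with their characteristic functions. For $1\le p<\infty$, the set $H_d$ is compact in $L_p(\mu)$, being a continuous image of the unit sphere of parameters $(\theta,t)$. For $h,h'\in H_d$, we have $\|h-h'\|_p^p=\|h-h'\|_1$. The pseudometric

$$\rho(h,h')=\min\{\|h-h'\|_1,\ 1-\|h-h'\|_1\}$$

identifies $h$ with $1-h$. For $K\subset H_d$, let

$$d_n(K)_p=\inf_{\dim V\le n}\ \sup_{h\in K}\|h-V\|_p,\qquad e_n(K)=\inf_{S\subset H_d,\ |S|\le n}\ \sup_{h\in K}\|h-S\|_2 .$$

The closed convex hull of $K\cup(-K)$ is the unit ball in $K$-variation. It has the same Kolmogorov widths as $K$ [2, Proposition 6].

### B. Log-Concave Functions and Change of Density

We use the following published results.

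- **(F1)** Integrating a log-concave function over some of its variables gives a log-concave function [14].
- **(F2)** An integrable log-concave function $\zeta$ on $\mathbb R^k$ with positive integral and barycenter $x_0$ satisfies $\sup\zeta\le e^k\zeta(x_0)$ [15].
- **(F3)** A log-concave density on $\mathbb R$ or $\mathbb R^2$ with mean zero and identity covariance is at least $c$ on $\{|x|\le1/9\}$ [16, Theorem 5.14].
- **(F4)** Let $V\subset L_p(\nu)$ have dimension $n$, where $1\le p<2$. There are a probability density $\lambda$ with respect to $\nu$ and a basis $f_1,\dots,f_n$ of $V$, vanishing where $\lambda=0$, such that the functions $f_i\lambda^{-1/p}$ are orthonormal in $L_2(\lambda\,d\nu)$ and their squares sum to $n$ on $\{\lambda>0\}$ [17].

In (F4), let $f\in V$ and $\tilde f=f\lambda^{-1/p}$. With the norms of $\tilde f$ taken with respect to $\lambda\,d\nu$, we have $\|\tilde f\|_\infty\le\sqrt n\|\tilde f\|_2$ and $\|\tilde f\|_2^2\le\|\tilde f\|_\infty^{2-p}\|f\|_p^p$. Therefore

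$$\Big(\int_{\lambda>0} f^2\lambda^{-2\alpha}\,d\nu\Big)^{1/2}\le n^{\alpha}\|f\|_p,\qquad \alpha=\frac1p-\frac12. \tag{1}$$

### C. Homogeneous Coordinates

Representing a measure through a Minkowski functional is a familiar device in convex geometry; compare [18]. For admissible $\mu$ and $Z=(z_0,z)\in\mathbb R^{d+1}$, put $M(Z)=z_0W(z/z_0)$ if $z_0>0$. Put $M(0)=0$, and $M=\infty$ elsewhere. Then $M$ is convex and positively homogeneous, hence subadditive. Define

$$u=(d!)^{-1/2}e^{-M/2},\qquad d\nu=u^2\,dZ.$$

As $\int_0^\infty z_0^de^{-z_0W(x)}\,dz_0=d!\,\varphi(x)$, the measure $\nu$ is a log-concave probability measure under which $z/z_0$ has law $\mu$.

We identify $f(x)$ with $f(z/z_0)$. This preserves $L_p$ norms, and $f\mapsto fu$ is an isometry of $L_2(\mu)$ into $L_2(\mathbb R^{d+1})$. The elements of $H_d$ become the functions $h_P=1_{\{P>0\}}$, where $P$ is a nonzero linear functional on $\mathbb R^{d+1}$.

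Subadditivity gives

$$u(Z+Z')\ge e^{-M(Z')/2}u(Z). \tag{2}$$

Suppose that $Y$ has a density proportional to $e^{-M}$ on a $k$-dimensional cone. Then homogeneity gives

$$\mathbb Ee^{aM(Y)}=(1-a)^{-k}\quad(a<1),\qquad \mathbb EM(Y)=k. \tag{3}$$

The variable of the unitary Fourier transform on $\mathbb R^{d+1}$ will be regarded as a linear functional $P$.

## III. Localization of Differences of Half-Spaces in Frequency

Throughout this section, $\mu$ is admissible, $h\in H_d$, and $0<\delta\le\rho(h,0)$. Thus both $h$ and its complement have measure at least $\delta$.

### A. Slices Near a Hyperplane

Write $h=h_\ell$. Let $q$ be the density of $\ell$ under $\nu$, obtained by integrating $u^2$ over the level sets of $\ell$. It is log-concave by (F1), and it is positive at $0$. Rescale $\ell$ so that

$$q(0)=\delta.$$

With expectations taken under $\nu$, define

$$b=\mathbb E[\ell\mid\ell>0],\qquad v=\frac{\mathbb E[Z\mid \ell>0]}{b},\qquad v'=\frac{\mathbb E[Z\mid\ell<0]}{\mathbb E[-\ell\mid\ell<0]}.$$

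Then $\ell(v)=1$ and $\ell(v')=-1$.

Let $E=\ker\ell$. We use the coordinates $Z=sv+y$, $y\in E$, and normalize Lebesgue measure on $E$ so that $dZ=ds\,dy$. For a function $F$, write $F_s(y)=F(sv+y)$. Then $\|u_s\|^2_{L_2(E)}=q(s)$. Put

$$w=u_0/\sqrt\delta,\qquad d\sigma=w^2\,dy,$$

so that $\sigma$ is a probability measure on $E$.

***Lemma 1:*** For $|s|\le1/2$, the following hold:

i) $|q(s)-\delta|\le2\delta|s|$, and in particular $q(s)\le2\delta$;

ii) $b\ge1/8$, $M(v)\le16d$, and $M(v')\le16d$;

iii) $\|u_s-u_0\|^2\le Cd\delta|s|$.

*Proof:* i) Let $\Phi$ be the distribution function of $q$. The function $q\circ\Phi^{-1}$ is nonnegative and concave on $(0,1)$, since $q'/q$ is nonincreasing (see [19]). As $\delta\le\Phi(0)\le1-\delta$ and $q(0)=\delta$, concavity gives

$$|q(s)-\delta|\le|\Phi(s)-\Phi(0)|$$

in the interior of the support of $q$. Gronwall's inequality then yields $|\Phi(s)-\Phi(0)|\le\delta(e^{|s|}-1)$. For $|s|\le1/2$, this is less than $\delta$, so $s$ is interior to the support. It is also at most $2\delta|s|$, which proves i).

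ii) By i), $\nu(0<\ell\le1/4)\le\delta/2\le\nu(\ell>0)/2$. Hence $b\ge1/8$. Jensen's inequality and (3) give $M(v)\le(d+1)/b\le16d$. The same argument applies to $v'$.

iii) Let $a<a'$ be the numbers $0$ and $s$ in increasing order. By (2) and ii), $\langle u_{a'},u_a\rangle\ge e^{-8d|s|}q(a)$. Thus

$$\|u_{a'}-u_a\|^2\le q(a')-q(a)+16d|s|\,q(a),$$

and i) applies. ∎

The next lemma shows that a functional defining a half-space far from $h$ is seldom small on $E$. Its constant does not depend on $d$, because $v$ points to a barycenter.

***Lemma 2:*** There is an absolute constant $C_1$ such that, whenever $\rho(h_P,h)\ge\delta/2$,

$$\sigma\{y:|P(y)|\le s|P(v)|\}\le C_1s\qquad\text{for all }s>0.$$

*Proof:* The functional $P$ is not a multiple of $\ell$. So if $P(v)=0$, the set in question is null. Otherwise, since $\rho$ ignores complementation, we may assume that $P(v)=1$.

Put $Q=P-\ell$. Then $Q=P$ on $E$, $Q(v)=0$, and $\ell,Q$ are linearly independent. Let $\zeta$ be the log-concave density of $(\ell,Q)$, obtained by integration over fibers. Then $\zeta(0,\cdot)/\delta$ is the density of $Q$ under $\sigma$. The restriction of $\zeta$ to the half-plane $\{\ell\ge0\}$ has barycenter $(b,0)$. By (F2),

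$$\zeta(b,0)\ge e^{-2}\zeta(0,t)\qquad\text{for all }t.$$

Let $0<s\le1/16$ and $\eta=s/b$, so that $\eta\le8s\le1/2$. Log-concavity along the line through $(0,t)$ and $(b,0)$ gives

$$\zeta(s,(1-\eta)t)\ge e^{-2\eta}\zeta(0,t),\qquad \zeta(-s,(1+\eta)t)\le e^{2\eta}\zeta(0,t).$$

Define

$$r(x)=\int_{t>-x}\zeta(x,t)\,dt,\qquad \bar r(x)=\int_{t<-x}\zeta(x,t)\,dt.$$

Both functions are log-concave by (F1), and $r+\bar r=q$. Changing variables in the preceding inequalities, we obtain

$$r(s)\ge(1-\eta)e^{-2\eta}\,\delta\,\sigma(Q>-s),\qquad r(-s)\le(1+\eta)e^{2\eta}\,\delta\,\sigma(Q>s/2).$$

Together with Lemma 1 i), this shows that, for a suitable absolute constant $C$,

$$r(s)-r(-s)\ge\Delta,\quad \bar r(-s)-\bar r(s)\ge\Delta,\quad\text{where }\Delta=\delta\,\sigma(|Q|\le s/2)-C\delta s.$$

Suppose that $\Delta>0$. As $r\le2\delta$ on $[-s,s]$, we have $r(-s)/r(s)\le1-\Delta/(2\delta)$. By log-concavity,

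$$r(-s-x)\le2\delta\exp\big(-\Delta x/(4\delta s)\big)\qquad(x\ge0).$$

The same bound holds for $\bar r(s+x)$. Therefore

$$\frac\delta2\le\|h-h_P\|_1=\int_{-\infty}^0r+\int_0^\infty\bar r\le4\delta s+\frac{16\delta^2s}{\Delta}.$$

It follows that $\Delta\le64\delta s$, which is also true when $\Delta\le0$. Hence $\sigma(|Q|\le s/2)\le Cs$ for $s\le1/16$. For larger $s$, this is trivial after enlarging $C$. ∎

### B. Test Functions

Let $\Pi$ be the orthogonal projection in $L_2(\mathbb R^{d+1})$ that restricts the Fourier transform to the symmetric open set

$$\Sigma(h,\delta)=\{P\ne0:\rho(h_P,h)<\delta/2\}.$$

Fix $h'\in H_d$ with $\|h-h'\|_1=\delta$. As $\delta\le1/2$, we also have $\rho(h,h')=\delta$. Put $F=(h-h')u$, so that $\|F\|^2=\delta$.

We fix, once and for all, a real odd function $\psi$ such that

$$\int_0^\infty\psi=1,\qquad \hat\psi=0\text{ on }[-1,1],\qquad|\psi(s)|\le Ce^{-\sqrt{|s|}}.$$

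For example, take $\psi(s)=\int\chi(\xi)\sin(s\xi)\,d\xi$. Here $\chi\ge0$ is a Gevrey function of order less than $2$, supported in $[1,2]$, with $\int\chi(\xi)\xi^{-1}d\xi=1$.

For $\Lambda>0$, $0<a\le1/2$, and real $\omega\in L_2(E)$ with $\|\omega\|\le1$, put

$$\tilde G(sv+y)=\psi(\Lambda s)\,\omega(y),\qquad G=1_{\{|\ell|\le a\}}\tilde G.$$

The decay of $\psi$ gives

$$\|\tilde G\|\le C\Lambda^{-1/2},\qquad\|\tilde G-G\|\le C\Lambda^{-1/2}e^{-\sqrt{\Lambda a}/2}. \tag{4}$$

For $T>0$, define the symmetric set

$$\Gamma_T=\{Q\in E^*:\sigma(|Q|\le T)>1/2\}.$$

***Lemma 3:*** i) We have

$$\Big|\frac{\Lambda}{\sqrt\delta}\langle F,G\rangle-\langle w,\omega\rangle\int_0^{\Lambda a}\psi\Big|\le C\sqrt{d/\Lambda}.$$

ii) If $\Lambda\ge2C_1T$, then $\|(I-\Pi)\tilde G\|\le C\Lambda^{-1/2}\|\hat\omega\|_{L_2(E^*\setminus\Gamma_T)}$.

*Proof:* i) Write $h'=h_{P'}$. The functions $h'_s$ and $h'_0$ differ only where $|P'(y)|\le|s||P'(v)|$. By Lemma 2, $\|(h'_s-h'_0)u_0\|^2\le C_1\delta|s|$. Together with Lemma 1 iii), this gives

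$$\|F_s-(\vartheta(s)-h'_0)u_0\|\le C\sqrt{d\delta|s|}\qquad(0<|s|\le1/2).$$

Take the inner product with $\psi(\Lambda s)\omega$ and integrate over $|s|\le a$. The term containing $h'_0$ vanishes because $\psi$ is odd. The term containing $\vartheta(s)$ equals $\Lambda^{-1}\sqrt\delta\,\langle w,\omega\rangle\int_0^{\Lambda a}\psi$. The remainder is at most $C\sqrt{d\delta}\,\Lambda^{-3/2}$.

ii) The Fourier transform of $\tilde G$ is a constant multiple of $\hat\psi(P(v)/\Lambda)\,\hat\omega(P|_E)$. It vanishes unless $|P(v)|\ge\Lambda$. If $|P(v)|\ge\Lambda$ and $P\notin\Sigma(h,\delta)$, then Lemma 2 gives $\sigma(|P|\le T)\le C_1T/\Lambda\le1/2$. Thus $P|_E\notin\Gamma_T$, and Plancherel's theorem completes the proof. ∎

To find functions $\omega$ with spectrum concentrated on $\Gamma_T$, we average along the hyperplane. Let $Y$ have law $\sigma$, let $\tau$ be independent and uniform on $[0,4/T]$, and put

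$$(A\omega)(y)=\mathbb E\,\omega(y-\tau Y).$$

This is a positivity-preserving contraction of $L_2(E)$, with Fourier multiplier $\hat A(Q)=\mathbb Ee^{-i\tau Q(Y)}$. When $|x|>T$, we have $|\mathbb Ee^{-i\tau x}|\le1/2$. Therefore

$$|\hat A(Q)|\le3/4\qquad\text{for }Q\notin\Gamma_T. \tag{5}$$

***Proposition 1:*** There is an absolute constant $c_0\in(0,1]$ such that $\|\Pi F\|\ge c_0\sqrt{\delta/d}$.

*Proof:* Take $T=8d$. By (2) and (3),

$$\langle Aw,w\rangle\ge\mathbb Ee^{-\tau M(Y)/2}\ge1-d/T=7/8.$$

By (5),

$$\frac18\ge\int(1-\operatorname{Re}\hat A)|\hat w|^2\ge\frac14\int_{E^*\setminus\Gamma_T}|\hat w|^2.$$

Define $\omega$ by $\hat\omega=1_{\Gamma_T}\hat w$. Then $\langle w,\omega\rangle\ge1/2$.

Take $a=1/2$ and $\Lambda=C_2d$, where $C_2$ is a sufficiently large absolute constant. Lemma 3 ii) gives $\Pi\tilde G=\tilde G$. Lemma 3 i) and (4) give

$$\frac{\Lambda}{\sqrt\delta}\langle F,\tilde G\rangle\ge\frac12\int_0^{\Lambda/2}\psi-C\sqrt{d/\Lambda}-C\sqrt\Lambda\, e^{-\sqrt{\Lambda/8}}\ge\frac14.$$

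Hence $\|\Pi F\|\ge\langle F,\tilde G\rangle/\|\tilde G\|\ge c\sqrt{\delta/\Lambda}$. ∎

For $p<2$, we need bounded test functions. Their spectra leave $\Sigma(h,\delta)$, but only by an exponentially small amount.

***Proposition 2:*** There is an absolute constant $C_3\ge1$ with the following property. Let $k$ be a positive integer, $\Lambda=C_3dk^2$, and $\gamma=\delta/\Lambda$. Then some function $g$ on $\mathbb R^{d+1}$ satisfies

i) $\|g\|_{L_r(\nu)}\le C\gamma^{1/r}$ for $1\le r\le\infty$;

ii) $\int(h-h')g\,d\nu\ge c\gamma$;

iii) $\|(I-\Pi)(gu)\|\le C(3/4)^k\sqrt\gamma$.

*Proof:* Take $T=8dk$, $a=1/(32d)$, and $y_0=a(v+v')$. Then $y_0\in E$ and $M(y_0)\le1$. Put $\omega(y)=(A^kw)(y-y_0)$. By (2), (3), and Jensen's inequality,

$$\langle w,\omega\rangle\ge\exp(-1/2-kd/T)=e^{-5/8}.$$

Inequality (2) also gives $w(y-\tau Y)\le e^{2M(Y)/T}w(y)$. By (3),

$$0\le A^kw\le(1-2/T)^{-dk}w\le2w.$$

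For $|s|\le a$, we have $M(sv+y_0)=M((a+s)v+av')\le3/2$. Using (2) once more,

$$0\le\sqrt\delta\,\omega(y)\le2u(y-y_0)\le Cu(sv+y).$$

Thus $\sqrt\delta\,G=gu$ for a function $g$ with $|g|\le C|\psi(\Lambda\ell)|\,1_{\{|\ell|\le a\}}$. Lemma 1 i) gives assertion i) for $r=1$. The case $r=\infty$ is clear, and the other cases follow from these two.

As $\Lambda a=C_3k^2/32$, assertion ii) follows from Lemma 3 i) when $C_3$ is large. Assertion iii) follows from (4), Lemma 3 ii), and the bound $|\hat\omega|\le(3/4)^k|\hat w|$ outside $\Gamma_T$, which is given by (5). ∎

## IV. Replacement of Subspaces by Finite Sets of Half-Spaces

### A. Counting and Selection

***Lemma 4:*** Let $\Pi_1,\dots,\Pi_m$ be orthogonal projections with mutually orthogonal ranges in a Hilbert space. Let $X$ be a finite-dimensional subspace, and let $\kappa>0$. If for each $j$ some nonzero $x_j\in X$ satisfies $\|\Pi_jx_j\|\ge\kappa\|x_j\|$, then $m\le\kappa^{-2}\dim X$.

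*Proof:* The restriction of each $\Pi_j$ to $X$ has squared Hilbert–Schmidt norm at least $\kappa^2$. These squared norms sum to at most $\dim X$. ∎

Let $V\subset L_p(\mu)$ be finite-dimensional and contain the constants, and let $D>0$. Put

$$\beta(h)=D\|h-V\|_p^p.$$

Then $\beta(1-h)=\beta(h)$ and $\beta(0)=0$. We call a sequence $h_0=0,h_1,\dots,h_m$ in $H_d$ *$D$-separated* if

$$\rho(h_i,h_j)>\max\{\beta(h_i),\beta(h_j)\}\qquad(i\ne j).$$

***Lemma 5:*** Suppose that $m\le N$ for every $D$-separated sequence. Then some $S\subset H_d$ with $|S|\le2N+2$ satisfies $\|h-S\|_p\le D^{1/p}\|h-V\|_p$ for all $h\in H_d$.

*Proof:* Fix $\eta>0$ and start with $h_0=0$. Given $h_0,\dots,h_m$, let

$$R_m=\{h\in H_d:\rho(h,h_i)>\beta(h)+\eta\text{ for all }i\le m\}.$$

If $R_m$ is nonempty, choose $h_{m+1}\in R_m$ with $\beta(h_{m+1})\le\inf_{R_m}\beta+\eta$.

The sets $R_m$ decrease. Hence, for $i<j$, we have $\beta(h_i)\le\beta(h_j)+\eta<\rho(h_i,h_j)$. So the sequence is $D$-separated, and the construction stops with $m\le N$.

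The set $S_\eta=\{h_i,1-h_i:0\le i\le m\}$ then satisfies $\|h-S_\eta\|_p^p\le\beta(h)+\eta$ for all $h$. Since $H_d$ is compact, we may let $\eta\to0$ along a sequence on which the elements of $S_\eta$ converge. ∎

Consider a $D$-separated sequence. For $1\le j\le m$, put $\delta_j=\min_{i\ne j}\rho(h_i,h_j)$. As $h_0=0$, we have $0<\delta_j\le\rho(h_j,0)$. Let $h_j'$ be an element attaining this minimum, or its complement, chosen so that $\|h_j-h_j'\|_1=\delta_j$.

Both $\beta(h_j)$ and $\beta(h'_j)$ are less than $\delta_j$. Hence some $f_j\in V$ satisfies

$$\|h_j-h_j'-f_j\|_p\le2(\delta_j/D)^{1/p}. \tag{6}$$

Section III applies to each triple $(h_j,h_j',\delta_j)$. Since $\rho(h_i,h_j)\ge\max\{\delta_i,\delta_j\}$, the sets $\Sigma(h_j,\delta_j)$ are pairwise disjoint. The corresponding projections $\Pi_j$ therefore have mutually orthogonal ranges.

### B. Individual Errors in $L_2$

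***Theorem 1:*** Let $d,n$ be positive integers, $\mu$ an admissible measure on $\mathbb R^d$, and $V\subset L_2(\mu)$ a subspace of dimension at most $n$. Then there is a set $S\subset H_d$ with $|S|\le Cdn$ such that

$$\|h-S\|_2\le C\sqrt d\,\|h-V\|_2\qquad\text{for all }h\in H_d.$$

*Proof:* Add the constants to $V$. Take $D=16d/c_0^2$, and consider a $D$-separated sequence. By (6) and Proposition 1,

$$\|\Pi_j(f_ju)\|\ge\tfrac12c_0\sqrt{\delta_j/d},\qquad\|f_ju\|\le2\sqrt{\delta_j}.$$

Lemma 4, applied to $X=\{fu:f\in V\}$, gives $m\le16d(n+1)/c_0^2$. Lemma 5 completes the proof. ∎

### C. Individual Errors in Weaker Norms

***Theorem 2:*** Let $1\le p<2$, let $d,n$ be positive integers, and put $L=d\log^2(2dn)$. Let $\mu$ be an admissible measure on $\mathbb R^d$ and $V\subset L_p(\mu)$ a subspace of dimension at most $n$. Then there is a set $S\subset H_d$ with $|S|\le C_p(nL)^{2/p}$ such that

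$$\|h-S\|_p\le C_pL^{1/p}\|h-V\|_p\qquad\text{for all }h\in H_d.$$

*Proof:* Add the constants to $V$, so that $\dim V\le2n$, and regard $V$ as a subspace of $L_p(\nu)$. Take $\lambda$ and $\alpha$ as in (1), and put $B_i=\{2^{i-1}<\lambda\le2^i\}$ for $i\in\mathbb Z$. Define

$$U:V\to\bigoplus_{i\in\mathbb Z}L_2(\mathbb R^{d+1}),\qquad(Uf)_i=2^{-i\alpha}1_{B_i}fu.$$

By (1), $\|Uf\|\le(2n)^\alpha\|f\|_p$.

Let $\Lambda=C_3dk^2$ and $D=(2/\varepsilon)^p\Lambda$. The integer $k$ and the absolute constant $\varepsilon\in(0,1)$ will be chosen below. Consider a $D$-separated sequence, and let its projections $\Pi_j$ act on the direct sum coordinatewise. Their ranges remain mutually orthogonal.

Fix $j$, put $\gamma=\delta_j/\Lambda$, and take $g$ from Proposition 2. By (6),

$$\|h_j-h'_j-f_j\|_p\le\varepsilon\gamma^{1/p},\qquad \|Uf_j\|\le2(2n)^\alpha\delta_j^{1/p}. \tag{7}$$

Let $B$ be the union of the sets $B_i$ with $2^i>1/(\varepsilon\gamma)$. Since $\lambda$ is a probability density, $\nu(B)\le2\varepsilon\gamma$. Proposition 2 i), ii) and Hölder's inequality give

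$$\int_{B^c}f_jg\,d\nu\ge c\gamma-C\nu(B)-C\varepsilon\gamma\ge\frac{c\gamma}2,$$

provided that $\varepsilon$ is small enough.

As $f_j$ vanishes where $\lambda=0$, the same integral equals

$$\sum_{2^i\le1/(\varepsilon\gamma)}2^{i\alpha}\langle(Uf_j)_i,gu\rangle.$$

Because $\alpha>0$, the squares of the weights $2^{i\alpha}$ sum to at most $C_p\gamma^{-2\alpha}$. Split $gu$ into $\Pi_j(gu)$ and $(I-\Pi_j)(gu)$. By Proposition 2 i), iii) and the Cauchy–Schwarz inequality, the sum is at most

$$C_p\gamma^{1/2-\alpha}\big(\|\Pi_jUf_j\|+(3/4)^k\|Uf_j\|\big).$$

Consequently,

$$\|\Pi_jUf_j\|+(3/4)^k\|Uf_j\|\ge c_p\gamma^{1/p}.$$

In particular, $Uf_j\ne0$. By (7),

$$\frac{\|\Pi_jUf_j\|}{\|Uf_j\|}\ge c_pn^{-\alpha}\Lambda^{-1/p}-(3/4)^k.$$

Choose $k=\lceil C_p\log(2dn)\rceil$, with the constant so large that the subtracted term is at most half of the first one. Lemma 4 gives

$$m\le C_pn^{1+2\alpha}\Lambda^{2/p}=C_p(n\Lambda)^{2/p}.$$

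Since $\Lambda\le C_pL$, Lemma 5 completes the proof. ∎

### D. Necessity of the Factors

The list in Theorem 1 cannot in general have fewer than $n$ elements. Indeed, if $V$ is spanned by $n$ distinct half-spaces, then $S$ must contain all of them. A power of $d$ in the error is also necessary, even for much longer lists. The following argument uses the standard polynomial approximation of a perceptron; compare [5].

***Proposition 3:*** Let $B\ge1$, let $d$ be sufficiently large in terms of $B$, and let $\mu$ be uniform on the Euclidean unit ball. Then there are an integer $n$ and a subspace $V$ of dimension at most $n$ with the following property. For every $S\subset H_d$ with $|S|\le(dn)^B$, some $h\in H_d$ satisfies

$$\|h-S\|_2\ge1/\sqrt6,\qquad\|h-V\|_2\le C_Bd^{-1/4},$$

where $C_B$ depends only on $B$.

*Proof:* The squared coefficients of $\vartheta$ in the orthonormal Hermite basis are $O(j^{-3/2})$. So, under the standard Gaussian measure, every $\vartheta(\theta\cdot x)$ is within $Ck^{-1/4}$ of a polynomial of degree at most $k$.

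Take conditional expectations given $x/|x|$. This yields a space $V$ of functions of $x/|x|$, of dimension at most $n=\binom{d+k}{k}$, with the same error bound under $\mu$. For $k=\lfloor\varepsilon d\rfloor$, with $\varepsilon=\varepsilon(B)$ small and $d$ large, we have $(dn)^B<e^{d/8}$.

A spherical cap of angular radius $\pi/3$ has measure at most $e^{-d/8}$. Hence a maximal set of unit vectors with mutual angles at least $\pi/3$ has at least $e^{d/8}$ elements. The corresponding half-spaces through the origin have mutual $L_1$ distances at least $1/3$. One of them is therefore at $L_1$ distance at least $1/6$ from $S$. ∎

## V. Comparison of Linear and Perceptron Network Approximation

### A. Widths of Arbitrary Families of Half-Spaces

***Corollary 1:*** For every admissible $\mu$ on $\mathbb R^d$, every nonempty $K\subset H_d$, and every $n\ge1$,

$$c\,d^{-1/2}\,e_{Cdn}(K)\le d_n(K)_2\le e_n(K).$$

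The same inequalities hold if, in both definitions, the supremum over $K$ is replaced by the root mean square with respect to any Borel probability measure on $H_d$.

*Proof:* For the first inequality, take suprema or root mean squares in Theorem 1. For the second, take the linear span of a list. ∎

### B. Typical Half-Spaces and Sigmoidal Perceptrons

Let $\mu$ have a log-concave density. An invertible affine change of variables preserves $H_d$, so we may choose coordinates in which $\mu$ has mean zero and identity covariance. In these coordinates, put

$$h_{\theta,t}(x)=\vartheta(\theta\cdot x-t),\qquad(\theta,t)\in\Omega=\mathbb S^{d-1}\times[-1/20,1/20].$$

Let $\mathbb P$ be the uniform probability measure on $\Omega$.

***Lemma 6:*** For $(\theta,t),(\theta',t')\in\Omega$,

$$\|h_{\theta,t}-h_{\theta',t'}\|_1\ge c\min_{\pm}|(\theta,t)\pm(\theta',t')|.$$

*Proof:* Project onto a plane in which $\theta=(1,0)$ and $\theta'=(\cos\phi,\sin\phi)$. Put

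$$\kappa=|t\cos\phi-t'|+|\sin\phi|.$$

Then $\kappa\le1.1$, and $\kappa$ is at least $c$ times the minimum in the statement.

On one of the two intervals forming $\{1/80\le|y|\le1/40\}$, we have $|\theta'\cdot(t,y)-t'|\ge\kappa/80$. For each $y$ in that interval, $h_{\theta',t'}$ is constant on the segment $\{(x_1,y):|x_1-t|<\kappa/80\}$, whereas $h_{\theta,t}$ changes its value at the midpoint.

Thus the two functions differ on a set of area at least $\kappa/6400$ within the disk of radius $1/9$. Apply (F1) and (F3). For $d=1$, omit the variable $y$. ∎

***Corollary 2:*** Let $\mu$ have a log-concave density on $\mathbb R^d$, and let $n\ge1$. For every subspace $V\subset L_2(\mu)$ of dimension at most $n$ and every $\varepsilon>0$,

$$\mathbb P\{\|h_{\theta,t}-V\|_2\le\varepsilon\}\le n\,(Cd\varepsilon^2)^d. \tag{8}$$

Moreover, with $L=d\log^2(2dn)$,

$$d_n(H_d)_2\ge\frac{c}{\sqrt d\;n^{1/(2d)}},\qquad d_n(H_d)_p\ge\frac{c_p}{L^{1/p}\,(nL)^{2/(p^2d)}}\quad(1\le p<2). \tag{9}$$

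The bounds (9) also hold for the set of all perceptrons with any fixed bounded measurable sigmoidal activation function.

*Proof:* By Lemma 6, the half-spaces $h_{\theta,t}$ within $L_1$ distance $r$ of a given element of $H_d$ have parameters in two balls of radius $Cr$. These parameters have probability at most $(Cr)^d$.

By Theorem 1, the event in (8) is covered by $Cdn$ such sets with $r=Cd\varepsilon^2$. The factor $Cd$ can be absorbed into the $d$th power, which proves (8).

For $p<2$, Theorem 2 gives in the same way the probability bound $C_p(nL)^{2/p}(C_pL\varepsilon^p)^d$. Choosing $\varepsilon$ so that the respective bound equals $1/2$ proves (9).

Finally, every element of $H_d$ is a limit in $L_p(\mu)$ of increasingly steep sigmoidal perceptrons, and taking closures does not change widths. ∎

By the Maurey–Jones–Barron theorem [2, Theorem 1], networks with $n$ units from $K\subset H_d$ approximate the unit ball in $K$-variation within $n^{-1/2}$ in $L_2$, and hence in $L_p$ for $p\le2$. Such networks have $(d+2)n$ parameters.

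For $K=H_d$ and log-concave $\mu$, every subspace of dimension $(d+2)n$ has worst case error at least $c\,d^{-1/2}n^{-1/(2d)}$ in $L_2$. For each fixed $d\ge5$, the second bound in (9) shows that networks have a strictly better rate in $L_1$ as well.

### C. Thin Families and Exceptional Half-Spaces

***Corollary 3:*** Let $d$ be fixed and $\mu$ uniform on $[0,1]^d$.

i) Let $\Theta\subset\Omega$ have Euclidean covering numbers of exact order $r^{-s}$ as $r\to0$, where $s>0$. Then the family $K=\{h_{\theta,t}:(\theta,t)\in\Theta\}$ has widths $d_n(K)_2$ of exact order $n^{-1/(2s)}$.

ii) Let $V_1\subset V_2\subset\cdots$ be subspaces of $L_2(\mu)$ with $\dim V_n\le n$, and let $a>0$. The set of $(\theta,t)\in\Omega$ for which $\|h_{\theta,t}-V_n\|_2\le n^{-a}$ for infinitely many $n$ has Hausdorff dimension at most $1/(2a)$.

*Proof:* i) On the cube, the map $(\theta,t)\mapsto h_{\theta,t}$ is Lipschitz into $L_1$. Together with Lemma 6, this shows that $e_n(K)$ is of exact order $n^{-1/(2s)}$. Apply Corollary 1.

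ii) A parameter in this set satisfies $\|h_{\theta,t}-V_{2^j}\|_2\le2^{-a(j-1)}$ for infinitely many $j$. By Theorem 1 and Lemma 6, the parameters satisfying the $j$th inequality are covered by $O(2^j)$ balls of radius $O(2^{-2aj})$. The series $\sum_j2^{j(1-2as)}$ converges for every $s>1/(2a)$. So the $s$-dimensional Hausdorff measure of the set is zero for all such $s$. ∎

Part i) includes curved submanifolds of parameters and self-similar sets with the stated covering numbers. Such families need not contain the translates from which plane waves are built. Whenever $s>1$, networks with units from the family outperform all linear methods on its variation ball.

## VI. Discussion

For an admissible measure in fixed dimension, Theorem 1 shows that linear combinations improve on nearest neighbors only by constant factors, in size and in $L_2$ error, simultaneously for all half-spaces.

The dependence on $d$ is not determined exactly. By Proposition 3, the best error factor valid for all admissible measures lies between the orders $d^{1/4}$ and $d^{1/2}$. We do not know whether the factor $d$ in the length of the list is needed. For $p<2$, we do not claim that the exponent $2/p$ or the logarithms in Theorem 2 are optimal.
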